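# Exact Asymptotics of the Minimax Regret of High-Dimensional Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the leading order term of the minimax regret of the stochastic linear bandit on the unit ball of $\mathbb R^d$ as $d\to\infty$. For $d=1$ this problem is the symmetric two-armed bandit, in which exploration is unnecessary. In high dimensions exploration is essential, and its optimal schedule comes from a Hamilton–Jacobi equation that we solve explicitly. We obtain the optimal regret in every scaling regime of the signal, together with a single strategy that adapts to the signal strength. For horizons $T\gg d^2$ and unit noise variance, the minimax regret is $(1.0935\ldots+o(1))\,d\sqrt T$. We also identify the leading constant for the cube as the value of a one-dimensional game. Previously both regrets were known only up to constant factors.

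## 1. Introduction

A *linear bandit* is a sequential decision problem whose actions are vectors. In each round the *player* picks an action from a fixed subset of $\mathbb R^d$ and receives a noisy reward, whose mean is an unknown linear function of the action. The *regret* is the expected shortfall of the player's rewards relative to those of the best action.

For the two standard action sets, the ball and the cube, the minimax regret over $T$ rounds is of order $d\sqrt T$. Quite different strategies attain this order. The order alone therefore does not tell us how much the player should explore, or when.

Much more is known for $d=1$. With actions $\pm1$ and rewards $\pm1$, the problem is the symmetric two-armed Bernoulli bandit. Kobzar and Kohn [9] computed its optimal regret in three scaling regimes by comparing it with a solution of a heat equation. Their analysis depends on the two actions being equally informative, which makes the myopic player optimal. In higher dimensions, a player who repeats one action learns only one coordinate. We obtain the corresponding results at this other extreme, $d\to\infty$.

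> *The linear bandit on an action set $A\subset\mathbb R^d$.* A vector $\theta$ is fixed and hidden from the player. In each round $t=1,\dots,T$:
> 1. The player chooses $a_t\in A$, using the earlier rewards and private randomization.
> 2. A reward $g_t$ with conditional mean $\langle a_t,\theta\rangle$ is drawn and shown to the player.

The rewards are *Gaussian* if they are conditionally normal with variance one, and *Bernoulli* if they take the values $\pm1$. The regret of a strategy $p$ (called pseudoregret in [9]) and the minimax regret are
$$
R_T(p,\theta)=T\max_{a\in A}\langle a,\theta\rangle-\mathbb E\sum_{t=1}^T\langle a_t,\theta\rangle,\qquad R_T^*(A)=\inf_p\sup_\theta R_T(p,\theta).
$$
The supremum is over those $\theta$ for which $|\langle a,\theta\rangle|\le1$ on $A$. On the ball we call $\epsilon=|\theta|$ the *gap* and put $\gamma=\epsilon\sqrt T/d$. Our results are the following.

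1. On the ball, the optimal regret at gap $\epsilon$ is $(1+o(1))\,c(\gamma)\,d\sqrt T$ for an explicit function $c$. This covers the *small gap* ($\gamma\to0$), *medium gap* ($\gamma$ fixed) and *large gap* ($\gamma\to\infty$) regimes.
2. One strategy, which is not told the gap, attains $c(\gamma)d\sqrt T+o(d\sqrt T)$ for all $\theta$ simultaneously. It requires only a bound on the noise variance.
3. If $d\to\infty$ and $T/d^2\to\infty$, the minimax regret on the ball is $(c_{\rm ball}+o(1))\,d\sqrt T$ for both Gaussian and Bernoulli rewards, where
$$
c_{\rm ball}^2=2\max_{0\le q\le1}\left\{\frac{2q^3-q}{1+q}+\sqrt{\frac{1-q}{1+q}}\,\arcsin q\right\},\qquad c_{\rm ball}\approx1.0935. \tag{1.1}
$$
4. The bandit on the cube consists of $d$ symmetric two-armed bandits of which only the total reward is seen. With Gaussian rewards its minimax regret is $(c_{\rm cube}+o(1))\,d\sqrt T$ in the same limit, where $c_{\rm cube}$ is the value of a scalar game. This value is strictly larger than the constant $.530$ of a single symmetric bandit.

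All of these results rest on one observation. Divide the game into $o(d)$ blocks of rounds. The average actions of the blocks span a negligible fraction of the dimensions, so only the *fluctuation* of the actions about these averages is informative. The reward, on the other hand, depends only on the averages. On the ball, an average of length $\alpha$ leaves room for a fluctuation of variance at most $1-\alpha^2$. This reduces the bandit to a deterministic control problem with one state variable. As in [9], the passage between the limiting equation and the discrete game is by direct verification.

Section 2 fixes notation, Section 3 states the results, Section 4 compares them with earlier work, and Section 5 concludes. The proofs are in the appendices.

## 2. Notation

The Euclidean norm is $|\cdot|$, the closed unit ball is $B^d$, and $\omega=\theta/|\theta|$. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite. The $\sigma$-field $\mathcal F_t$ is generated by the first $t$ rewards and the player's randomization. Subscripts on the function $u$ denote partial derivatives. The letter $C$ denotes an absolute constant that may change from line to line. Throughout,
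$$
\rho(s)=\sqrt{s/(1+s)},\qquad s\ge0 .
$$

## 3. Main results

### 3.1. The limiting control problem

An estimate of $\theta$ with signal-to-noise ratio $s$ makes an angle with $\theta$ whose cosine is about $\rho(s)$. Suppose the player's action has component $\alpha$ along this estimate, and the rest is spread evenly over the other directions. After time is rescaled to $[0,1]$, this suggests the problem
$$
\text{minimize }\ \gamma\int_0^1\big(1-\alpha(t)\rho(s(t))\big)\,dt,\qquad s'=\gamma^2(1-\alpha^2),\quad s(0)=0, \tag{3.1}
$$
over measurable $\alpha:[0,1]\to[0,1]$. Its Hamilton–Jacobi equation is
$$
u_t+\min_\alpha\big\{\gamma(1-\alpha\rho(s))+\gamma^2(1-\alpha^2)u_s\big\}=0. \tag{3.2}
$$

For $0<q<1$ let $s_q=q^2/(1-q^2)$, so that $\rho(s_q)=q$. On $[0,s_q]$ define
$$
\lambda_q(s)=\tfrac12\Big(q+\sqrt{q^2-\rho(s)^2}\Big),\qquad \alpha_q(s)=\frac{\rho(s)}{2\lambda_q(s)},
$$
and for $s>s_q$ put $\lambda_q=0$ and $\alpha_q=1$. On $[0,s_q]$ we have $q=\lambda_q+\rho^2/(4\lambda_q)$, so completing the square gives
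$$
q-\alpha\rho=\lambda_q\,(1-\alpha^2)+\lambda_q\,(\alpha-\alpha_q)^2. \tag{3.3}
$$
Thus the functions $u=\gamma(1-q)(1-t)+\gamma^{-1}\int_s^{s_q}\lambda_q$ form a family of solutions of (3.2) on $s\le s_q$. Their lower envelope at $s=t=0$ is
$$
c(\gamma)=\min_{0\le q<1}\Big\{\gamma(1-q)+\frac{F(q)}\gamma\Big\},\qquad F(q)=\int_0^{s_q}\lambda_q(s)\,ds, \tag{3.4}
$$
with $F(0)=0$. The following lemma is proved in Appendix A.

**Lemma 1.** *The value of (3.1) is $c(\gamma)$. It is attained by the feedback $\alpha=\alpha_q(s)$, where $q$ is the minimizer in (3.4). Moreover:*

*(a) $\displaystyle F(q)=\frac12\Big(\frac{q^3}{1-q^2}+\frac{\arcsin q}{\sqrt{1-q^2}}-q\Big)$.*

*(b) $\gamma(1-\gamma)\le c(\gamma)\le\gamma$ and $c(\gamma')\le\max(\gamma/\gamma',\gamma'/\gamma)\,c(\gamma)$.*

*(c) $c(\gamma)\to1$ as $\gamma\to\infty$, and $\max_\gamma c(\gamma)=c_{\rm ball}$ is attained at a finite $\gamma^*$.*

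Numerically, the maximum in (1.1) occurs at $q\approx.967$, which gives $\gamma^*\approx17$.

### 3.2. A lower bound for every player

Fix $\epsilon\in(0,1]$, with $\epsilon<1$ for Bernoulli rewards. Let $d\ge4$, $\delta=d^{-1/2}$ and $\gamma=\epsilon\sqrt T/d$. Define a prior $\pi_\epsilon$ by $\theta=\epsilon z$ and $z=r\omega$. Here $\omega$ is uniform on the unit sphere, and $r\in[1-\delta,1]$ is independent of $\omega$ with density proportional to $\sin^4(\pi(1-r)/\delta)$.

Let $\mu_t=\mathbb E[z\mid\mathcal F_t]$. Set $\Delta=\delta$ for Gaussian rewards and $\Delta=\delta+\epsilon$ for Bernoulli rewards.

The next lemma makes the observation in the introduction precise. The essential point is that the discarded directions may be chosen *after* the data are seen.

**Lemma 2.** *For every strategy and every $t$ there is an $\mathcal F_t$-measurable $\kappa_t\in(0,1]$, with $\mathbb E(1-\kappa_t)\le C\Delta$, that has the following property. For every $\mathcal F_t$-measurable orthogonal projection $P$ of rank at least $d-\lceil\sqrt d\,\rceil$,*
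$$
\mathbb E\big[\,|P(z-\mu_t)|^2\mid\mathcal F_t\big]\ge\frac{\kappa_t}{1+\epsilon^2d^{-2}\sum_{\tau\le t}|Pa_\tau|^2}.
$$

**Theorem 1.** *For Gaussian or Bernoulli rewards, every strategy $p$ on $B^d$ satisfies*
$$
\frac{\mathbb E_{\theta\sim\pi_\epsilon}R_T(p,\theta)}{d\sqrt T}\ \ge\ \max\Big\{c(\gamma)-C\gamma\sqrt\Delta,\ \ 1-\frac1{2\gamma}-C\Delta\Big\}.
$$

These statements are proved in Appendices B and C. The second bound in the theorem is the one used in the large gap regime.

### 3.3. An asymptotically optimal player

Here we assume only that the noises $g_t-\langle a_t,\theta\rangle$ have conditional mean zero and conditional variance at most one.

Let $e$ be a unit vector, $\alpha\in[d^{-1/2},1]$ and $\beta=1-\alpha^2$. A *sweep with axis $e$ and parameter $\alpha$* consists of the $d$ actions $a_i=\alpha e+\sqrt\beta\,w_i$. The $w_i$ are unit vectors forming a regular simplex centered at the origin of $e^\perp$. These actions satisfy
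$$
\sum_ia_i=d\alpha e,\qquad M:=\sum_ia_ia_i^\top=d\alpha^2ee^\top+\frac{d\beta}{d-1}(I-ee^\top)\succeq\beta I. \tag{3.5}
$$
If $\beta>0$, the least squares estimate $Z=M^{-1}\sum_ig_ia_i$ has conditional mean $\theta$ and conditional covariance at most $M^{-1}\preceq\beta^{-1}I$. If $\beta=0$ we set $Z=0$. When $\alpha=d^{-1/2}$ we have $M=I$, and we call the sweep *isotropic*.

> *The player $p^*$.* Let $\eta=d^{-1/6}$. If $\sqrt T<\eta d$, play arbitrarily. Otherwise proceed as follows until round $T$.
> 1. For $m=1,2,4,\dots$, make $2m$ isotropic sweeps. Let $S$ and $S'$ be the sums of the first $m$ and the last $m$ estimates. Stop at the first $m$ with $\langle S,S'\rangle\ge\eta^2T$. Let $\hat\epsilon$ be the point of $[\eta d/\sqrt T,1]$ nearest to $\langle S,S'\rangle^{1/2}/m$.
> 2. Let $q$ be the minimizer in (3.4) for $\hat\gamma=\hat\epsilon\sqrt T/d$, and set $S_0=0$, $\hat s_0=0$. For $k=0,1,\dots$, make a sweep with axis $e_k=S_k/|S_k|$ (arbitrary if $S_k=0$) and parameter
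> $$\alpha_k=\begin{cases}d^{-1/2}&\text{if }\hat s_k<\eta^2,\\ \max\{d^{-1/2},\alpha_q(\hat s_k)\}&\text{otherwise.}\end{cases}$$
> With $\beta_k=1-\alpha_k^2$ and the estimate $Z_k$ from this sweep, set $S_{k+1}=S_k+\beta_kZ_k$ and $\hat s_{k+1}=\hat s_k+\beta_k\hat\epsilon^2/d$.

Thus $p^*$ plays on a cone around its current estimate and narrows the cone as prescribed by Lemma 1. Appendix D proves the following guarantee.

**Theorem 2.** *For all $d$ larger than an absolute constant, all $T\ge1$ and all $|\theta|\le1$,*
$$
R_T(p^*,\theta)\le\big(c(\gamma)+Cd^{-1/6}\big)\,d\sqrt T,\qquad\gamma=|\theta|\sqrt T/d,
$$
*where $c(0)=0$.*

Let $R_T^*(B^d,\epsilon)$ be the minimax regret when $\theta$ is known to lie in the shell $(1-d^{-1/2})\epsilon\le|\theta|\le\epsilon$. Theorems 1 and 2 combine to give our main conclusion (Appendix E).

**Corollary 1.** *For Gaussian rewards, as $d\to\infty$, uniformly in $T\ge1$ and $\epsilon\in(0,1]$,*
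$$
R_T^*(B^d,\epsilon)=(1+o(1))\,c(\epsilon\sqrt T/d)\,d\sqrt T,\qquad R_T^*(B^d)=(1+o(1))\,d\sqrt T\max_{\gamma\le\sqrt T/d}c(\gamma).
$$
*In particular, $R_T^*(B^d)=(c_{\rm ball}+o(1))\,d\sqrt T$ whenever $T\ge(\gamma^*d)^2$. For Bernoulli rewards, the first formula holds if also $\epsilon\to0$, and the second holds if also $T/d^2\to\infty$.*

Table 1 compares the two extremes of the dimension. For $d=1$ a large gap makes the problem easy. For $d\to\infty$ the large gap regret is within ten percent of the worst case. In both settings the worst case is a medium gap.

| | Small gap | Medium gap | Large gap |
|---|---|---|---|
| $d=1$, from [9] | $\epsilon T$ | $\bar c(\gamma)\sqrt T$ (max $.530\sqrt T$) | $1/\epsilon$ |
| $d\to\infty$ | $\epsilon T$ | $c(\gamma)\,d\sqrt T$ (max $1.0935\,d\sqrt T$) | $d\sqrt T$ |

*Table 1. Leading order terms of the optimal regret as $\epsilon\to0$. Here $\bar c$ is the pseudoregret prefactor of [9].*

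### 3.4. Asymptotically optimal regret on the cube

On $[-1,1]^d$, a coordinate of the action whose average is $m$ can fluctuate with variance at most $1-m^2$. This leads to a scalar game.

> *The scalar game.* A number $\vartheta$ is hidden, and $X(\tau)=\vartheta\tau+W(\tau)$, where $W$ is a standard Brownian motion. An *$L$-stage strategy* chooses $m_1,\dots,m_L\in[-1,1]$ in turn. Put $\tau_k=L^{-1}\sum_{j\le k}(1-m_j^2)$. The choice of $m_k$ may depend on the path of $X$ over $[0,\tau_{k-1}]$ and on private randomization. The *risk* is
> $$\ell(\vartheta)=|\vartheta|-\vartheta\,\mathbb E\Big[L^{-1}\sum_km_k\Big].$$

For a finitely supported prior $\nu$, let $w(\nu)$ be the infimum of $\int\ell\,d\nu$ over all $L$ and all $L$-stage strategies. Define $c_{\rm cube}=\sup_\nu w(\nu)$.

**Theorem 3.** *For Gaussian rewards, if $d\to\infty$ and $T/d^2\to\infty$, then*
$$
R_T^*([-1,1]^d)=(c_{\rm cube}+o(1))\,d\sqrt T.
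$$
*The same holds for the action set $\{-1,1\}^d$. Moreover, $.59<c_{\rm cube}<.86$.*

The proof is in Appendix F. For orientation only, the formal dynamic programming equation for the prior $\vartheta=\pm\gamma$ is
$$
u_t+\min_{|m|\le1}\Big\{\gamma(1-m\tanh\gamma x)+(1-m^2)\big(\tfrac12u_{xx}+\gamma\tanh(\gamma x)\,u_x\big)\Big\}=0 .
$$
Without the factor $1-m^2$, the minimizer would be myopic and the equation linear, as in the symmetric two-armed bandit. That factor is the effect of seeing only the total reward.

## 4. Relationship to existing results

References [3, 13] established lower bounds of order $d\sqrt T$ for stochastic linear bandits, and reference [14] treated several further action sets. Theorems 24.1 and 24.2 of [11] give the explicit prefactors $e^{-2}/8\approx.017$ for the cube and $1/(16\sqrt3)\approx.036$ for the ball. The upper bounds of [1, 3] contain logarithmic factors, and the bound of [13] for the ball deteriorates as $|\theta|\to0$. The recent references [16, 17] obtain $O(d\sqrt T)$ for general action sets, with prefactor $288$ in [16]. To our knowledge, the leading constant had not been determined for either the ball or the cube. Corollary 1 also shows that no guarantee valid for all action sets and dimensions can have a prefactor below $c_{\rm ball}$.

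The closest work on the algorithmic side is reference [4]. It studies the high-dimensional ball using actions that combine the estimated direction with an orthogonal perturbation, and proves optimality up to constant factors. Our sweeps have this form. The exact schedule $\alpha_q$ and the matching lower bound are new. Reference [12] describes the learning trajectories of ridge bandits by differential equations, without sharp constants.

Exact constants in the medium gap regime go back to reference [2], which found the value $.530$ in the Bayesian form of the symmetric bandit. Reference [10] derives diffusion limits in this regime for a fixed number of arms.

Several tools in the proofs are borrowed. Lemma 2 is a conditional form of the van Trees inequality [5]. The division of regret into exploration cost and estimation error, used for the second bound of Theorem 1, follows [13]. The centered estimator in Appendix F is familiar from bandits with an unknown baseline [6, 8]. The pairwise independent design is the standard finite field construction [7], and the threshold rule is that of [15].

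## 5. Conclusion

We have found the leading order term of the optimal regret for the linear bandit on the high-dimensional ball at every gap, and a strategy that attains it. We have also reduced the same question for the cube to a scalar game. The error exponents have not been optimized. Three questions remain open: the numerical value of $c_{\rm cube}$, the constant for the ball in a fixed dimension $d\ge2$, and the constant for the worst action set.

## Appendix A. Proof of Lemma 1

Substitute $y=\sqrt{q^2-\rho(s)^2}$, so that $1+s=(1-q^2+y^2)^{-1}$. Then
$$
\int_0^{s_q}\sqrt{q^2-\rho^2}\,ds=\int_0^q\frac{2y^2\,dy}{(1-q^2+y^2)^2}=\frac{\arcsin q}{\sqrt{1-q^2}}-q,
$$
which gives (a). The Taylor coefficients of $F$ are nonnegative, so $F$ is strictly convex, and $F(q)\ge q^3/2$. Since $F'(0)=0$ and $F(1-)=\infty$, the minimizer in (3.4) is unique and lies in $(0,1)$.

Given a control, let $q=\rho(s(1))$. If $q=0$, the cost is $\gamma\ge c(\gamma)$. Otherwise we integrate (3.3) and use $(1-\alpha^2)\,dt=\gamma^{-2}ds$ to get
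$$
\int_0^1\alpha\rho(s)\,dt\le q-\gamma^{-2}F(q). \tag{A.1}
$$
Hence the cost is at least $c(\gamma)$.

Conversely, let $q$ be the minimizer. The function $1-\alpha_q^2$ is continuous and vanishes at $s_q$, so the feedback $\alpha_q$ has a trajectory that stays in $[0,s_q]$. By (3.3), its cost is at most $\gamma(1-q)+F(q)/\gamma=c(\gamma)$.

For (b), taking $q=0$ gives $c(\gamma)\le\gamma$. The inequality $q-q^3/(2\gamma^2)\le\gamma$ gives $c(\gamma)\ge\gamma(1-\gamma)$. The comparison of $c(\gamma')$ with $c(\gamma)$ holds term by term in (3.4).

For (c), let $H(q)=4(1-q)F(q)$. This is twice the expression in braces in (1.1). It is continuous on $[0,1]$, with $H(0)=0$, $H(1)=1$ and $H(.96)>1.19$. For each $\gamma$ there is a $q'$ at which the two terms in (3.4) are equal. If $q$ is the minimizer, the arithmetic-geometric mean inequality gives
$$
\sqrt{H(q)}\le c(\gamma)\le\sqrt{H(q')}\le c_{\rm ball}.
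$$
Both $1-q$ and $1-q'$ are at most $c_{\rm ball}/\gamma$, so $c(\gamma)\to1$.

Finally, $H$ has an interior maximizer $q^*$, at which $(1-q^*)F'(q^*)=F(q^*)$. Put $\gamma^*=F'(q^*)^{1/2}$. By convexity, $q^*$ is the minimizer in (3.4) for $\gamma^*$, and the two terms there are equal. Hence $c(\gamma^*)=\sqrt{H(q^*)}=c_{\rm ball}$. ∎

## Appendix B. Proof of Lemma 2

Write $\varphi=\pi(1-r)/\delta$. On the open shell, the prior density of $z$ is proportional to $e^{-U}$, where
$$
U=(d-1)\log r-4\log\sin\varphi .
$$
The Hessian of $U$ has the eigenvalue $U'/r$ with multiplicity $d-1$ and the eigenvalue $U''$, where
$$
U'=\frac{d-1}r+\frac{4\pi}\delta\cot\varphi,\qquad U''\le\frac{4\pi^2}{\delta^2\sin^2\varphi}.
$$
Since $r\ge1-\delta$ and $\delta=d^{-1/2}$, every orthogonal projection $P$ satisfies
$$
\operatorname{tr}(P\nabla^2U)\le d^2Y,\qquad Y:=1+C\delta/\sin^2\varphi .
$$
The density of $r$ is proportional to $\sin^4\varphi$, so $\mathbb EY\le1+C\delta$. Let $Y_t=\mathbb E[Y\mid\mathcal F_t]\ge1$.

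Consider the negative log-likelihood of one reward as a function of its mean. Its second derivative is at most $J$, where $J=1$ for Gaussian rewards and $J=(1-\epsilon)^{-2}$ for Bernoulli rewards. The posterior density $f$ of $z$ is proportional to $e^{-U}$ times the product of the likelihoods. Therefore
$$
-\operatorname{tr}(P\nabla^2\log f)\le d^2Y+J\epsilon^2\sum_{\tau\le t}|Pa_\tau|^2. \tag{B.1}
$$

Now condition on $\mathcal F_t$, which fixes $P$ and its rank $n$. Extended by zero, $f$ is a compactly supported $C^2$ function, and $|\nabla f|^2/f$ is bounded. Integration by parts gives
$$
\int\langle P(z-\mu_t),\nabla\log f\rangle f=-n,\qquad\int|P\nabla\log f|^2f=-\int\operatorname{tr}(P\nabla^2\log f)\,f .
$$
By the Cauchy–Schwarz inequality and (B.1),
$$
\mathbb E\big[\,|P(z-\mu_t)|^2\mid\mathcal F_t\big]\ge\frac{n^2}{d^2Y_t+J\epsilon^2\sum_{\tau\le t}|Pa_\tau|^2}.
$$
The asserted inequality follows with $\kappa_t=(1-\lceil\sqrt d\,\rceil/d)^2/(JY_t)$. Finally,
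$$
\mathbb E(1-\kappa_t)\le2\lceil\sqrt d\,\rceil/d+(1-1/J)+\mathbb E(Y-1)\le C\Delta.\qquad∎
$$

## Appendix C. Proof of Theorem 1

### C.1. The first bound

Split the rounds into $L=\lceil\sqrt d\,\rceil$ consecutive blocks of lengths $n_k\le T/L+1$, ending at times $t_k$. Let $\bar a_k$ be the average action in block $k$ (zero if the block is empty). Put
$$
\alpha_k=|\bar a_k|,\qquad s_k=\epsilon^2d^{-2}\sum_{j\le k}n_j(1-\alpha_j^2).
$$
Let $P$ project onto the orthogonal complement of $\bar a_1,\dots,\bar a_k$. For $j\le k$, summing over block $j$ gives
$$
\sum|Pa_t|^2\le\sum|a_t-\bar a_j|^2\le n_j(1-\alpha_j^2).
$$
Since $|z|\le1$, Lemma 2 yields
$$
|\mu_{t_k}|^2\le1-\mathbb E\big[|z-\mu_{t_k}|^2\mid\mathcal F_{t_k}\big]\le1-\frac{\kappa_{t_k}}{1+s_k}\le\rho(s_k)^2+(1-\kappa_{t_k}).
$$
The vector $\bar a_k$ is $\mathcal F_{t_k}$-measurable, so the expected reward of block $k$ is
$$
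\epsilon n_k\,\mathbb E\langle\bar a_k,\mu_{t_k}\rangle\le\epsilon n_k\big(\mathbb E[\alpha_k\rho(s_k)]+C\sqrt\Delta\big). \tag{C.1}
$$

For each outcome of the game, consider the control in (3.1) that equals $\alpha_k$ on $(t_{k-1}/T,t_k/T]$. Its state at time $t_k/T$ is $s_k$. Since $\rho$ is increasing, Lemma 1 gives
$$
\sum_k\frac{n_k}T\,\alpha_k\rho(s_{k-1})\le1-\frac{c(\gamma)}\gamma .
$$
Replacing $s_{k-1}$ by $s_k$ increases this sum by at most $(1/L+1/T)\rho(s_L)$. This is at most $1/L+1/d$, because $\rho(s_L)\le\min(1,\gamma)$ and $\gamma/T\le1/d$.

By (C.1), the total expected reward is therefore at most $\epsilon T(1-c(\gamma)/\gamma+C\sqrt\Delta)$. The best action earns at least $(1-\delta)\epsilon T$. Since $\epsilon T=\gamma d\sqrt T$, the first bound follows.

### C.2. The second bound

Let $\bar a$ be the average of all the actions, let $P$ project onto $\bar a^\perp$, and put $s=\epsilon^2d^{-2}\sum_t|a_t-\bar a|^2$. For $|a|\le1$ we have $1-\langle a,\omega\rangle\ge\frac12|a-\omega|^2$. Also $|\bar a-\omega|\ge|P\omega|\ge|Pz|$. Hence
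$$
\sum_t\big(|\theta|-\langle a_t,\theta\rangle\big)\ge\frac{(1-\delta)\epsilon}2\Big(\sum_t|a_t-\bar a|^2+T|Pz|^2\Big).
$$
Lemma 2 gives $\mathbb E[|Pz|^2\mid\mathcal F_T]\ge\kappa_T/(1+s)$. So the average regret, divided by $d\sqrt T$, is at least
$$
\frac{1-\delta}2\,\mathbb E\Big[\frac s\gamma+\frac{\gamma\kappa_T}{1+s}\Big]\ge(1-\delta)\Big(\mathbb E\sqrt{\kappa_T}-\frac1{2\gamma}\Big)\ge1-\frac1{2\gamma}-C\Delta.\qquad∎
$$

## Appendix D. Proof of Theorem 2

The regret of each round lies in $[0,2\epsilon]$. If $\gamma<\eta$, the total is at most $2\eta d\sqrt T$ and we are done. Assume therefore that $\gamma\ge\eta$. Then $\sqrt T\ge\eta d$ and $\epsilon\in[\eta d/\sqrt T,1]$.

We let the strategy run past round $T$, until it has completed step 1 and $K=\lceil T/d\rceil$ sweeps of step 2. This can only increase the regret. Put $\Lambda=\max(\epsilon/\hat\epsilon,\hat\epsilon/\epsilon)$, and recall that $d=\eta^{-6}$.

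### D.1. Estimating the gap

We show that step 1 has expected regret at most $C\eta d\sqrt T$ and that
$$
\mathbb E\Lambda\le1+C\eta. \tag{D.1}
$$
Index the stages of step 1 by $x=m\epsilon/(\eta\sqrt T)$. These values start below $1$ and double at each stage. Let $Q=\langle S,S'\rangle/(\eta^2T)$, so the player stops when $Q\ge1$. At that stage $\Lambda\le\max(x/\sqrt Q,\sqrt Q/x)$.

Condition on reaching a given stage. The two terms on the right side of
$$
\langle S,S'\rangle-m^2\epsilon^2=m\langle\theta,S-m\theta\rangle+\langle S,S'-m\theta\rangle
$$
are orthogonal. Their second moments are at most $m^3\epsilon^2$ and $m(m^2\epsilon^2+dm)$. Substituting $m=x\eta T/(\gamma d)$ gives
$$
\mathbb E(Q-x^2)^2\le\frac{2x^3}{\eta\gamma d}+\frac{x^2}{\eta^2\gamma^2d}\le2\eta^2(x^2+x^3). \tag{D.2}
$$
For $x\ge2$, Chebyshev's inequality bounds the probability of not stopping by $3\eta^2\le1/4$. Therefore
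$$
\sum_xx\,\mathbb P(\text{stage }x\text{ is reached})\le C. \tag{D.3}
$$
Stage $x$ costs at most $4md\epsilon=4\eta x\,d\sqrt T$, which proves the claim about the regret.

Next we bound the conditional expectation of $(\Lambda-1)\mathbf 1_{Q\ge1}$ at each stage.

- If $x\le1/2$ and $Q\ge1$, then $\Lambda\le\sqrt Q/x\le2(Q-x^2)^2/x$. By (D.2), the contribution is at most $6\eta^2x$.
- If $x>1/2$ and $Q\ge1$, then $\Lambda-1\le2|\sqrt Q-x|\le2|Q-x^2|/x$. By (D.2), the contribution is at most $C\eta x$.

Summing over the stages and using (D.3) proves (D.1).

### D.2. The accuracy of the axis

Condition on the outcome of step 1. The sequences $\alpha_k$, $\beta_k$ and $\hat s_k$ are then deterministic.

Fix $k$ with $\hat s_k\ge\eta^2$. Let $B=\sum_{j<k}\beta_j$ and $s=B\epsilon^2/d=(\epsilon/\hat\epsilon)^2\hat s_k$. By (3.5), $S_k=B\theta+N$, where $N$ is a sum of martingale differences and $\mathbb ENN^\top\preceq BI$.

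The event $\langle N,\omega\rangle<-\eta B\epsilon$ has probability at most $1/(\eta^2ds)$. Outside this event,
$$
\langle e_k,\omega\rangle\ge\Big(1+\frac{|N|^2}{(1-\eta)^2B^2\epsilon^2}\Big)^{-1/2}.
$$
The right side is convex and decreasing in $|N|^2$, and $\mathbb E|N|^2\le dB$. Jensen's inequality therefore gives
$$
\mathbb E\big(1-\langle e_k,\omega\rangle\big)\le1-\rho\big((1-\eta)^2s\big)+\frac2{\eta^2ds}.
$$

The function $s(1-\rho(s))=\rho^2/(1+\rho)$ is increasing. This has two consequences: $1-\rho(bs)\le\max(1,1/b)(1-\rho(s))$ for every $b>0$, and $1/\hat s_k\le4\eta^{-2}(1-\rho(\hat s_k))$. Together they yield
$$
\mathbb E\big(1-\langle e_k,\omega\rangle\big)\le(1+C\eta)\max(1,\hat\epsilon^2/\epsilon^2)\big(1-\rho(\hat s_k)\big).
$$
By (3.5), the expected regret of sweep $k$ is $d\epsilon\,[\,1-\alpha_k+\alpha_k\mathbb E(1-\langle e_k,\omega\rangle)\,]$. Since $\epsilon\max(1,\hat\epsilon^2/\epsilon^2)=\Lambda\hat\epsilon$, it is at most
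$$
(1+C\eta)\,\Lambda\,d\hat\epsilon\,\big(1-\alpha_k\rho(\hat s_k)\big). \tag{D.4}
$$

### D.3. Summing over the sweeps

Let $h=\hat\epsilon^2/d$. At most $2\eta^2/h+1$ sweeps have $\hat s_k<\eta^2$. Because $\hat\gamma\ge\eta$, their total regret is at most $4\eta\Lambda d\sqrt T+2d$.

For the other sweeps, $\alpha_k\ge\alpha_q(\hat s_k)$ and $1-\alpha_q(\hat s_k)^2\le\frac d{d-1}\beta_k$. Applying (3.3) with $\alpha=\alpha_q(\hat s_k)$ gives
$$
1-\alpha_k\rho(\hat s_k)\le1-q+\frac d{d-1}\,\lambda_q(\hat s_k)\beta_k .
$$
This also holds for $\hat s_k>s_q$, where $\alpha_k=1$ and $\rho>q$.

The sum $h\sum_k\lambda_q(\hat s_k)\beta_k$ is a left Riemann sum, of mesh at most $h$, for the nonincreasing function $\lambda_q\le1$. It is therefore at most $F(q)+h$. Consequently,
$$
\sum_{k<K,\ \hat s_k\ge\eta^2}d\hat\epsilon\,\big(1-\alpha_k\rho(\hat s_k)\big)\le\frac d{d-1}\,c(\hat\gamma)\,d\sqrt T+3d .
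$$
By Lemma 1(b) and (c), $\Lambda c(\hat\gamma)\le c(\gamma)+2c_{\rm ball}(\Lambda-1)$. Also $d\le\eta^5d\sqrt T$. We substitute these bounds into (D.4), average using (D.1), and add the regret of step 1 and of the initial sweeps. The total is at most $(c(\gamma)+C\eta)\,d\sqrt T$. ∎

## Appendix E. Proof of Corollary 1

The function $c$ is continuous and positive, so Lemma 1(b) and (c) give $c(\gamma)\ge\min(\gamma,1)/C$.

For the lower bound on the shell, note that $\Delta\to0$. When $\gamma\le\Delta^{-1/4}$, the first bound of Theorem 1 has relative error $O(\Delta^{1/4})$. For larger $\gamma$, both the second bound and $c(\gamma)$ are $1+o(1)$.

For the upper bound, use Theorem 2 and Lemma 1(b) when $\gamma\ge d^{-1/12}$. For smaller $\gamma$, play uniformly random unit vectors. This has regret at most $\epsilon T\le c(\gamma)d\sqrt T/(1-\gamma)$.

For $R_T^*(B^d)$, the lower bound follows by choosing the best shell. The upper bound follows from the same two strategies, according to whether $\sqrt T/d\ge d^{-1/12}$. If $T/d^2\to\infty$, the best shell has $\epsilon=\gamma^*d/\sqrt T\to0$, so the argument also covers Bernoulli rewards. ∎

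## Appendix F. Proof of Theorem 3

### F.1. Bounds on the constant

Play $m=0$ until the end of the stage in which $X$ first hits $\pm b$, and afterwards play the sign of that hit. Put $y=\tanh(b|\vartheta|)$. For $\vartheta\neq0$, the hitting time has mean $by/|\vartheta|$ and the sign is wrong with probability $(1-y)/2$. So
$$
\ell(\vartheta)\le by+\frac{(1-y)\operatorname{artanh}y}b+\frac{|\vartheta|}L .
$$
For $b=3/5$, the first two terms form a concave function of $y$ whose maximum is about $.856$. Letting $L\to\infty$ gives $c_{\rm cube}<.86$.

Now let $\vartheta=\pm\gamma$ with equal probabilities. The posterior mean of $\operatorname{sgn}\vartheta$ is the martingale $M(\tau)=\tanh(\gamma X(\tau))$. Its quadratic variation grows at rate at most $\gamma^2$, so $\mathbb EM(\tau_k)^2\le\gamma^2\mathbb E\tau_k$. With $\alpha_k=(\mathbb Em_k^2)^{1/2}$, it follows that
$$
\mathbb E[m_k\operatorname{sgn}\vartheta]\le\alpha_k(\gamma^2\mathbb E\tau_{k-1})^{1/2}.
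$$
The average of these terms is at most $\int_0^1\alpha\sqrt s\,dt$, where $\alpha=\alpha_k$ during stage $k$, $s'=\gamma^2(1-\alpha^2)$ and $s(0)=0$.

The derivation of (A.1) applies with $\sqrt s$ in place of $\rho(s)$, and then $F(q)=5q^3/6$. It bounds the integral by
$$
\max_{q\ge0}\Big(q-\frac{5q^3}{6\gamma^2}\Big)=\gamma\sqrt{8/45}.
$$
Hence $c_{\rm cube}\ge\max_\gamma\gamma(1-\gamma\sqrt{8/45})=\frac14\sqrt{45/8}>.59$.

### F.2. The lower bound

Fix a finitely supported prior $\nu$ on $[-K,K]$, a number $\delta>0$ and an integer $L\ge3$. After discarding fewer than $L$ rounds, we may assume that $L$ divides $T$. Let
$$
\theta=(\vartheta+\sqrt\delta\,\zeta)/\sqrt T,
$$
where the $\vartheta_i$ are independent with law $\nu$ and $\zeta$ is an independent standard Gaussian vector.

The inadmissible event $\|\theta\|_1>1$ contributes at most $2T\,\mathbb E\|\theta\|_1^2\le2d^2(K^2+\delta)=o(d\sqrt T)$ to the average regret. If $\bar a$ is the average action, the average regret is at least
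$$
\sqrt T\sum_i\Big(\mathbb E\big[|\vartheta_i|-\vartheta_i\bar a_i\big]-2\sqrt\delta\Big). \tag{F.1}
$$

*Simulating the bandit from one Brownian path.* Let $G$ be the matrix with rows $a_\tau^\top/\sqrt T$ for $\tau\le t$, and let $V=G^\top G$. Integrating out $\zeta$ shows that the likelihood of $\vartheta$ is the $N(G\vartheta,I+\delta GG^\top)$ density, evaluated at the observed rewards. Thus, given $\vartheta$ and the past, $g_t$ is Gaussian. Its mean is affine in $\vartheta$, and its variance $\sigma_t^2$ does not depend on $\vartheta$.

Fix $i$, and let $b_t$ be the coefficient of $\vartheta_i$ in that mean. Differentiating the log-likelihood twice in $\vartheta_i$ gives
$$
\sum_{\tau\le t}b_\tau^2/\sigma_\tau^2=\Psi(V)_{ii},\qquad\Psi(V):=V(I+\delta V)^{-1}.
$$
A player in the scalar game with hidden number $\vartheta_i$ can therefore simulate the bandit. It first draws the other $\vartheta_j$ from $\nu$. To generate $g_t$, it reads the next increment of $X$ over an interval of length $b_t^2/\sigma_t^2$, multiplies it by $\sigma_t^2/b_t$, and adds the known part of the mean. If $b_t=0$ it uses private randomness instead. The first $t$ rounds consume a path of length $\Psi(V)_{ii}$.

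*The length of path consumed.* Split the rounds into $L$ equal blocks, with average actions $m_1,\dots,m_L\in[-1,1]^d$. At the end of block $k$,
$$
V=V_0+L^{-1}\sum_{j\le k}m_jm_j^\top,\qquad V_0\succeq0,\qquad(V_0)_{ii}\le L^{-1}\sum_{j\le k}(1-m_{j,i}^2).
$$
The matrix
$$
\Psi(V)-\Psi(V_0)=\delta^{-1}\big[(I+\delta V_0)^{-1}-(I+\delta V)^{-1}\big]
$$
is positive semidefinite, with rank at most $L$ and norm at most $1/\delta$. So at most $L^2/\delta$ of its diagonal entries exceed $1/L$. Call $i$ *bad* if this happens to entry $i$ for some $k$. In every outcome there are at most $L^3/\delta$ bad coordinates.

Since $\Psi(V_0)\preceq V_0$, a coordinate that is not bad satisfies, at the end of every block $k$,
$$
\Psi(V)_{ii}\le\frac2L+\frac1L\sum_{j<k}(1-m_{j,i}^2). \tag{F.2}
$$

*The scalar strategy.* The scalar player chooses $0,0,m_{1,i},\dots,m_{L-2,i}$, computing these numbers from the simulation. If the simulation ever needs more of the path than has been revealed, the player chooses $0$ from then on. The length revealed before stage $k+2$ is exactly the right side of (F.2), so this happens only if $i$ is bad. Hence
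$$
w(\nu)\le\mathbb E\big[|\vartheta_i|-\vartheta_i\bar a_i\big]+\frac{2K}L+2K\,\mathbb P(i\text{ is bad}).
$$
Summing over $i$ and using (F.1), we obtain
$$
\liminf\frac{R_T^*([-1,1]^d)}{d\sqrt T}\ge w(\nu)-\frac{2K}L-2\sqrt\delta .
$$
Now let $L\to\infty$ and $\delta\to0$, and take the supremum over $\nu$.

### F.3. The upper bound

Fix $\eta\in(0,1/2)$ and put $K=\eta^{-5}$.

*A strategy for bounded $\vartheta$.* A scalar strategy sees a path of length at most one. By Pinsker's inequality, its risk is $(K+2)$-Lipschitz on $[-K,K]$. An $L$-stage strategy is also an $LL'$-stage strategy, so the risk vectors on a finite grid form a convex set. The minimax theorem on a sufficiently fine grid then gives an $L$-stage strategy with $\ell\le c_{\rm cube}+\eta$ on $[-K,K]$.

Let $N\ge2K/\eta$ be a power of two. Round each $m_k$ toward zero to a multiple of $2/N$, and ignore the extra path that this reveals. The resulting strategy has $\ell\le c_{\rm cube}+2\eta$ on $[-K,K]$.

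*Running $d$ scalar games at once.* Let $\mathbb F$ be the field with $N$ elements. Let $j$ be the least integer with $N^{j-1}\ge d$, and put $n=N^j\le N^2d$. Choose pairwise linearly independent vectors $v_1,\dots,v_d\in\mathbb F^j$.

Let $m\in[-1,1]^d$ have coordinates that are multiples of $2/N$. Play one action $a(x)\in\{-1,1\}^d$ for each $x\in\mathbb F^j$, where $a_i(x)=1$ exactly when $v_i\cdot x$ lies in a fixed subset of $\mathbb F$ of size $(1+m_i)N/2$. For uniform $x$ the coordinates $a_i(x)$ are pairwise independent. So, with $D=\operatorname{diag}(1-m_i^2)$,
$$
\sum_xa(x)=nm,\qquad\sum_x(a(x)-m)(a(x)-m)^\top=nD .
$$
Put $\vartheta=\sqrt T\theta$ and $h=n/T$, and note that $h\to0$. If $g(x)$ is the reward for $a(x)$, then
$$
T^{-1/2}\sum_x(a(x)-m)\,g(x)\sim N(hD\vartheta,hD).
$$
Thus each such batch gives coordinate $i$ an increment, of length $h(1-m_i^2)$, of its own Brownian motion with drift $\vartheta_i$. The player fills in the paths with Brownian bridges. The regret of the batch is $\sqrt T\,h\sum_i(|\vartheta_i|-\vartheta_im_i)$.

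*The strategy for one coordinate.* Start with $m_i=0$. If the path hits $\pm\eta$ by time $\eta^4$, commit to the sign of the hit at the end of that batch. Otherwise run the strategy above on fresh increments, rounding each stage up to a whole number of batches and ignoring the extra path. In units of $\sqrt T$, the regret of coordinate $i$ has the following parts.

- Waiting costs at most $\eta+h|\vartheta_i|$, by the formula for the mean hitting time in F.1.
- A wrong commitment has probability at most $\eta^2e^{-\eta|\vartheta_i|}$, by a change of measure and Doob's inequality. It therefore costs at most $\eta$.
- If $|\vartheta_i|>K$, there is no hit with probability at most $4/(\eta^4\vartheta_i^2)$, by Chebyshev's inequality. This costs at most $8\eta$.
- If $|\vartheta_i|\le K$, the $L$ stages cost at most $(1+Lh)(c_{\rm cube}+2\eta)$.

Finally, $\sqrt T\,h\sum_i|\vartheta_i|=n\|\theta\|_1\le N^2d=o(d\sqrt T)$. The total regret is thus at most $(c_{\rm cube}+C\eta+o(1))\,d\sqrt T$, uniformly over $\|\theta\|_1\le1$. Letting $\eta\to0$ completes the proof. Only vertices were played, so the result holds for both action sets. ∎
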